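\documentclass{llncs}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\mv}[2]{\langle #1,#2\rangle}
\newcommand{\Claim}[1]{\medskip\noindent\emph{Claim #1.}}
\newcommand{\Pf}{\smallskip\noindent\emph{Proof.} }
\newcommand{\Part}[1]{\medskip\noindent\emph{#1}\par\smallskip}

\begin{document}

\title{Self-Stabilization on the Directed Ring in an
Asymptotically Optimal Number of Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Apt and Shoja modelled Dijkstra's self-stabilizing directed ring of $n$
machines as a strategic game and proved that with $n-1$ states per machine
it stabilizes in $\frac12(3n+1)(n-2)$ steps, a bound that is attained. We
study arbitrary deterministic solutions on the same ring, in which the
program of a machine may depend on $n$ and on its position. We give a
solution with finite, though very large, state sets that needs only
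$\frac12n^2+O(n^{7/4})$ steps, and show that the constant $\frac12$ is
optimal. We also show that for each $\varepsilon>0$ and all large $n$ a
number of states that depends only on $\varepsilon$ suffices for
$(\frac34+\varepsilon)n^2$ steps.
\end{abstract}

\section{Introduction}

In \cite{Dij74} Dijkstra asked for a ring of $n$ machines that ends up
passing around a single privilege, whatever its initial state and whatever
the order in which the privileged machines move. In the first of his three
solutions the ring is directed: a machine reads only its own state and that
of its predecessor. It was later found that $n-1$ states per machine are
necessary and sufficient for this solution \cite{FHP05}. Apt and Shoja
\cite{AS19} recast it as a strategic game and determined its exact worst
case, which is $\frac12(3n+1)(n-2)$ steps.

Since this bound is attained, a faster ring needs different machines. In
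this paper we determine how much faster it can be. We retain the directed
ring, deterministic finite-state machines, the arbitrary order of moves, and
the requirement that eventually exactly one machine can move. We prove the
following.

\begin{itemize}
\item Some solution stabilizes in $\frac12n^2+O(n^{7/4})$ steps
(Theorem~\ref{thm:opt}), while every solution needs at least $\binom n2-2$
steps (Theorem~\ref{thm:low}). So the optimum is asymptotically one third of
the bound of \cite{AS19}.

\item For each $\varepsilon>0$ and all sufficiently large $n$ some solution
stabilizes in $(\frac34+\varepsilon)n^2$ steps, with a number of states per
machine that depends only on $\varepsilon$ (Theorem~\ref{thm:const}). So for
large $n$ the numbers of steps and of states can be lowered at the same time.
\end{itemize}

Dijkstra's ring has one exceptional machine. Our rings have several, and the
program of a machine depends on $n$ and on its position. The state sets of
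the first solution grow very quickly with $n$, and we do not know whether
the constant $\frac12$ can be reached with boundedly many states. Earlier
work is discussed in the last section.

We use the game-theoretic language of \cite{AS19}. Readers from distributed
computing should keep in mind that a scheduler chooses there the new state
of a machine. It has no influence on which machine moves next.

\section{Preliminaries}

A \bfe{ring game} has players $1,\ldots,n$, where $n\geq3$. The predecessor
of player $i>1$ is $i-1$ and that of player 1 is $n$. Player $i$ has a
non-empty set $S_i$ of \bfe{strategies} and a real-valued \bfe{payoff} that
depends only on its own strategy and on that of its predecessor. A
\bfe{joint strategy} is an element of $S_1\times\cdots\times S_n$. A
\bfe{better response} of a player is a strategy that raises its payoff when
the other strategies are kept fixed. We call a player \bfe{privileged} if it
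has a better response and \bfe{content} otherwise. A joint strategy is
\bfe{legitimate} if exactly one player is privileged, and it is a
\bfe{Nash equilibrium} if none is.

Apart from locality and solutions, the next notions come from \cite{AS19}.

\begin{definition}
Fix a ring game.
\begin{itemize}
\item A \textbf{scheduler} $f$ assigns a better response $f(s,i)$ to each
joint strategy $s$ and each player $i$ privileged in $s$. It is
\textbf{local} if $f(s,i)$ depends only on $i$ and on the strategies of $i$
and of its predecessor.

\item In a \textbf{step}, also called a \textbf{move} of $i$, an arbitrary
privileged player $i$ switches to $f(s,i)$. An \textbf{improvement path
generated by $f$} is a maximal sequence of steps from an arbitrary joint
strategy.

\item The scheduler \textbf{ensures self-stabilization (in $k$ steps)} if on
each such path every player moves infinitely often and eventually (after $k$
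steps) all joint strategies are legitimate.

\item A \textbf{solution} is a ring game together with a local scheduler
that ensures self-stabilization.
\end{itemize}
\end{definition}

A solution is thus a self-stabilizing directed ring of deterministic
machines, whose states are the strategies.

\section{Dijkstra's first solution}

In the game $\mathcal G$ of \cite{AS19} all players choose from one finite
set $C$ of colours. Player 1 gets payoff 1 if $s_1\neq s_n$, player $i>1$
gets payoff 1 if $s_i=s_{i-1}$, and all other payoffs are 0. The result that
we improve upon is the following.

\begin{theorem}[Apt and Shoja \cite{AS19}]\label{thm:AS}
Let $|C|\geq n-1$ and let $f(s,1)$ be the successor of $s_1$ in a fixed
cyclic order on $C$. Then $f$ ensures self-stabilization in $\mathcal G$ in
$\frac12(3n+1)(n-2)$ steps, and this number cannot be lowered.
\end{theorem}

No local scheduler does better in $\mathcal G$. Such a scheduler amounts to
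a map $C\to C$ without fixed points, and on a cycle of this map it is the
scheduler just described. If the cycle has length at least $n-1$, then the
lower bound of Theorem~\ref{thm:AS} applies. If it has length $k\leq n-2$,
then self-stabilization fails for $k+2$ players \cite{FHP05}. It then fails
for $n$ players too, since each additional player can move right after its
predecessor.

Without locality an improvement is easy. Let player 1 take a colour that is
absent from $s$ if there is one, and otherwise the colour whose last
occurrence in $s_1\ldots s_n$ is leftmost. This is an analogue of Belady's
paging rule \cite{Bel66}.

\begin{note}
If $|C|=k\geq3$, this scheduler ensures self-stabilization in $\mathcal G$ in
$\binom n2+n\lfloor\frac{n-3}{k-2}\rfloor+n-1$ steps.
\end{note}

\begin{proof}
By \cite{AS19}, on every improvement path of $\mathcal G$ legitimacy is
preserved and all players move infinitely often. Contract each maximal run
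of equal colours in $s_1\ldots s_n$ to one letter. A move of a player $i>1$
turns the resulting word into a subsequence of it.

Suppose that player 1 takes a colour $c$ that is present. Before this move
the word has length $t\geq k+1$, and at least $k-1$ letters follow its last
$c$. When player 1 is next privileged the word ends in $c$, so its length is
at most $t+1-(k-1)$. Hence after $j\leq\lfloor\frac{n-3}{k-2}\rfloor$ such
moves player 1 takes an absent colour, and then it waits until everybody
holds that colour. By then player $i$ has moved at most $j+i$ times. The
joint strategy one step earlier is already legitimate. \qed
\end{proof}

For $k=3$ this is the bound of Theorem~\ref{thm:AS}. However, the scheduler
inspects the whole ring, so it does not describe a distributed system. From
now on all schedulers are local.

\section{Improvement paths on the ring}

In both our solutions the payoffs are 0 and 1, and payoff 1 is available
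against every strategy of the predecessor. In this section we consider only
such games. To define one with its scheduler it suffices to say when a
player is content, and how a privileged player moves so as to become
content. A player that has moved cannot move again before its predecessor
does.

Call a finite prefix of an improvement path \bfe{bad} if it contains no
legitimate joint strategy.

\begin{note}\label{not:bad}
If there is no Nash equilibrium and every bad prefix has fewer than $k$
steps, then the scheduler ensures self-stabilization in $k$ steps.
\end{note}

\begin{proof}
The number of privileged players is never 0 and never grows, so legitimacy
is preserved. All paths are infinite. A player makes at most one move more
than its predecessor, so all players move infinitely often. \qed
\end{proof}

Fix a bad prefix and let $M_i$ be the number of moves of player $i$ in it. A
move \bfe{continues} the latest earlier move of the predecessor, if there is
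one. Each move is continued at most once, so the moves split into chains,
which we call \bfe{tokens}. The \bfe{origin} of a move of player $i$ is $i$
if the move starts a token. Otherwise it is the origin of the move that it
continues, decreased by $n$ if $i=1$. So a move of $i$ with origin $o$ is
preceded in its token by exactly $i-o$ moves.

\begin{lemma}\label{lem:tok}
In a bad prefix the following hold.
\begin{enumerate}[(i)]
\item The successive moves of player $i$ have strictly decreasing origins.
We denote the one with origin $o$, if it exists, by $\mv io$.
\item If $\max(o,1)\leq j<i$, then $\mv io$ is preceded in its token by
$\mv jo$. If $o\leq n$, then $\mv1{o-n}$ continues $\mv no$.
\item $M_i\leq M_j+i-j$ for $j<i$.
\item Two consecutive moves of a player belong to different tokens.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ We use induction on time. Let $\mu'$ be a later move of $i$ than
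$\mu$. It continues a move $\nu'$ made after $\mu$, so its origin is less
than $i$. Either $\mu$ has origin $i$, or it continues a move earlier than
$\nu'$ and the induction hypothesis applies.

Items $(ii)$ and $(iii)$ follow directly from the definitions.

$(iv)$ Suppose that consecutive moves $\mu,\mu'$ of a player lie in one
token. Between them this token has a move of every other player. Going round
the ring, we see that each of these players stays content from that move
until $\mu'$, because its predecessor does not move again. So the joint
strategy just before $\mu'$ is legitimate, a contradiction. \qed
\end{proof}

Both solutions use $m\leq n$ evenly spaced special players. Put
\[
g_a:=1+\lfloor(a-1)n/m\rfloor\quad(1\leq a\leq m+1),\qquad
w:=\lceil n/m\rceil.
\]
For $a\leq m$ we call player $g_a$ \bfe{gate $a$}. We have $g_1=1$,
$g_{m+1}=n+1$ and $\lfloor n/m\rfloor\leq g_{a+1}-g_a\leq w$.

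\section{An asymptotically optimal solution}

We first explain the idea. Every gate owns a stamp, which it replaces from
time to time. Stamps are collected on the way to player 1, who sends the
collection round again as an echo. A gate lets a token through only if the
token brings an unknown stamp or echoes the gate's own stamp.

Take gates $a<b$. Many tokens that start just before $b$ can get through $a$
only if the initial joint strategy happens to contain, just before $b$, a
stamp that $a$ will create in the future. We make each stamp record what its
creator has seen. Then gate $b$ learns in advance what the tokens that start
just before $a$ will bring, and it stops them. So for each pair of gates the
traffic is heavy in at most one of the two directions. This is the source of
the constant $\frac12$.

\paragraph{Stamps and messages.}
Let
\begin{gather*}
m:=\lceil n^{1/4}\rceil,\qquad T:=\lceil\sqrt n\,\rceil,\qquad H:=3nT,\\
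N_0:=0,\qquad N_a:=2HN_{a-1}+1,\qquad N:=N_m.
\end{gather*}
A \bfe{key} is one of the numbers $0,\ldots,HN(N+1)$. We define the
\bfe{stamps of level $a$}, for $a=1,\ldots,m$, by induction. They are the
tuples $\sigma=(a,z,c,A,D)$ in which
\begin{itemize}
\item $z\in\mathbb Z_H$, and $c$ is a key, called the key of $\sigma$,
\item $A=A(\sigma)$ is a set of at most $HN$ keys,
\item $D=D(\sigma)$ is a closed set of at most $HN_{a-1}$ stamps of levels
below $a$.
\end{itemize}
Here a set of stamps is \bfe{closed} if it includes $D(\tau)$ for each of
its elements $\tau$.

For $0\leq a\leq m$, a \bfe{message of level $a$} is a triple $(U,E,\beta)$.
Here $U$ is a closed set of at most $N_a$ stamps of levels at most $a$, the
echo $E$ is a set of at most $N$ stamps, and $\beta\in\{0,1\}$.

\paragraph{The game.}
Each strategy of a player $i$ with $g_a\leq i<g_{a+1}$ will determine a
message of level $a$, its \bfe{output}. The \bfe{input} of a player $i>1$ is
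the output of its predecessor. If player $n$ outputs $(U,E,\beta)$, then the
input of player 1 is the level 0 message $(\emptyset,U,1-\beta)$.

The strategy of a player that is not a gate is just its output. This player
is content if its output equals its input, and it moves by copying its input.

A strategy of gate $a$ consists of a counter $z\in\mathbb Z_H$, a stamp
$\sigma$ of level $a$, and a \bfe{log}, which is a list of $H$ messages of
level $a-1$. Let $W$ be the union of the first components of the logged
messages. Let $E^*$ and $\beta^*$ be the other two components of the newest
one. The output of the gate is
\[
(\{\sigma\}\cup D(\sigma)\cup W,\;E^*,\;\beta^*),
\]
which is a message of level $a$. On input $(U,E,\beta)$ the gate is content
iff
\[
U\subseteq W\quad\text{and}\quad
\bigl(\sigma\notin E\ \text{ or }\ (E,\beta)=(E^*,\beta^*)\bigr).
\]

\paragraph{The scheduler.}
A privileged gate $a$ appends its input to the log, drops the oldest entry,
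and increments $z$. If $T$ now divides $z$, the move is a \bfe{renewal}. In
that case the gate also replaces $\sigma$ by the stamp $(a,z,c,A,W)$, which
it is said to \bfe{create}. Here $W$ refers to the updated log, $A$ is the
set of keys of the stamps in the echoes in this log, and $c$ is the least
key outside
\[
A\cup\bigcup_{\tau\in W}A(\tau).
\]
This set has at most $HN+N\cdot HN$ elements, so $c$ exists. After any move
the newest log entry is the input, so the gate is content. All strategy sets
are finite and the scheduler is local.

\begin{note}\label{not:ne1}
This game has no Nash equilibrium.
\end{note}

\begin{proof}
Suppose that all players are content. Then the first components of the
outputs increase along $1,\ldots,n$, so the echo $E$ in the input
$(\emptyset,E,\beta)$ of player 1 contains the stamps of all gates. By
induction along the ring every player outputs this $E$ and this $\beta$. But
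player $n$ outputs the bit $1-\beta$. \qed
\end{proof}

\begin{theorem}\label{thm:opt}
For every $n\geq3$ the above local scheduler ensures self-stabilization in
the above finite ring game in $\frac12n^2+O(n^{7/4})$ steps.
\end{theorem}

\begin{proof}
By Notes~\ref{not:bad} and~\ref{not:ne1} it suffices to bound the length of
a bad prefix. We assume that no player moves in it more than $H$ times, and
remove this assumption at the end of Part 1. Then:
\begin{itemize}
\item the log of a gate contains the inputs of all its moves so far,
\item stamps created in different moves differ, in their level or in $z$
(a created stamp may, however, occur in the initial joint strategy),
\item by the choice of its key, a stamp created in a move is not in the echo
of the input of that move.
\end{itemize}
Call a move of a gate \emph{forced} if $U\not\subseteq W$ just before it.
Just before an unforced move the stamp of the gate belongs to the echo of
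its input. Gate 1 has no forced moves.

\Part{Part 1: self-stabilization.}

Divide the origins into the blocks
\[
I_1:=\{o\mid o\leq1\},\qquad
I_a:=\{o\mid g_{a-1}<o\leq g_a\}\quad(2\leq a\leq m+1).
\]
For $a\leq m$ let $U(a,o)$ and $E(a,o)$ be the first two components of the
input of the move $\mv{g_a}o$. Also put $U(m+1,o):=E(1,o-n)$. We use this
notation only for moves that exist. Note that $U(1,o)=\emptyset$. For
$a\leq m$ and $o\leq g_a$, Lemma~\ref{lem:tok}$(ii)$ shows that
\begin{itemize}
\item $U(a+1,o)$ is the first component of the output of gate $a$ right
after $\mv{g_a}o$, and so includes $U(a,o)$,
\item $E(b,o)=E(a,o)$ for $a\leq b\leq m$.
\end{itemize}

\Claim{1} Let $1\leq a\leq b\leq m+1$, $o\in I_a$, $o'<o$ and
$\tau\in U(b,o')\setminus U(b,o)$. Then for some $p\in[o',o)$ either
$\tau\in U(a,p)$ or $\tau$ is created in a move with origin $p$.

\Pf We use induction on $b$. For $b=a$ take $p=o'$. Let $b>a$, so that
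$o\leq g_{b-1}$. Then $\tau$ enters the first component of the output of
gate $b-1$ in a move with some origin $o''\in[o',o)$. Such a move can add to
this component only the stamp it creates and elements of $U(b-1,o'')$. In
the first case we are done. In the second case
$\tau\in U(b-1,o'')\setminus U(b-1,o)$, because $U(b-1,o)\subseteq U(b,o)$,
and the induction hypothesis applies. \qed

\Claim{2} Player 1 makes at most $T$ moves with origin at most $1-n$.

\Pf Otherwise one of these moves is a renewal $\mv1{o-n}$ that is followed
by a next move $\mv1{o'-n}$ of player 1, where $o'<o\leq1$. The second move
is unforced, so the stamp created in the first lies in
$U(m+1,o')\setminus U(m+1,o)$. By Claim 1 with $a=1$ this stamp is created
in a move with origin at least $o'$. It is created only once, so
$o'\leq o-n$.

The token of $\mv1{o'-n}$ contains the move $\mv1{o'}$, and
$o'-n<o'\leq o-n$. Our two moves are consecutive, so $o'=o-n$. Hence they
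lie in one token, contrary to Lemma~\ref{lem:tok}$(iv)$. \qed

\medskip
Thus $M_1\leq n+T$, and $M_i<2n+T\leq H$ for all $i$. A bad prefix that
violated our assumption would have a prefix with $\max_iM_i=H$. So the
assumption holds for every bad prefix.

\Part{Part 2: counting the steps.}

Let $r:=m\lceil w/T\rceil$. Every $T$-th move of a gate is a renewal. So at
most $r$ stamps are created in moves whose origins lie in a given interval
of at most $w$ integers. Define
\begin{align*}
x(a,b)&:=\text{the number of moves of gate $b$ with origin in $I_a$},\\
y(a,b)&:=\text{the number of moves of gate $a$ with origin in $I_b-n$}.
\end{align*}
The first is defined for $2\leq a\leq b\leq m$, and the second for
$1\leq a\leq m$ and $2\leq b\leq m+1$. All these numbers are at most $w$.

\Claim{3} Suppose that $b\leq m$ and $y(a,b)>T+r$. Then gate $a$ creates, in
a move with origin in $I_b-n$, a stamp $\sigma$ that belongs to $U(b,p)$ for
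some $p\in I_b$. In particular $a<b$.

\Pf Consider the moves counted by $y(a,b)$. Take a forced one other than the
first. Let $q'$ be its origin and $q$ the origin of the previous one. Then
$U(a,q')\not\subseteq U(a,q)$ and $q\in I_1$. By Claim 1 a stamp is created
in a move with origin in $[q',q)$. These intervals are disjoint subsets of
$I_b-n$, so there are at most $r$ such forced moves.

The first $T$ moves include a renewal and more than $r$ moves follow them.
So one of the latter is unforced. Let $o'-n$ be its origin. Let $o-n$ be the
origin of the last renewal of gate $a$ before it, and $\sigma$ the stamp
created there. Then $o,o'\in I_b$ and
\[
\sigma\in E(a,o'-n)\setminus E(a,o-n)=U(m+1,o')\setminus U(m+1,o).
\]
The only move that creates $\sigma$ has origin $o-n\notin I_b$. So Claim 1
yields $\sigma\in U(b,p)$ for some $p\in I_b$. All stamps in this set have
levels below $b$. \qed

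\Claim{4} If $2\leq a<b\leq m$ and $y(a,b)>T+r$, then $x(a,b)\leq T+r$.

\Pf Take $\sigma$ and $p$ from Claim 3. Gate $a$ creates $\sigma$ after all
its moves with origin in $I_a$. So for the origin $q$ of each such move
\begin{equation}\label{eq:rec}
U(a,q)\subseteq D(\sigma),\quad\text{and all stamps in $E(a,q)$ have their
keys in $A(\sigma)$.}
\end{equation}
Gate $b$ makes the move $\mv{g_b}p$ before all the moves counted by
$x(a,b)$. The set $U(b,p)$ is closed, so throughout these moves the set $W$
of gate $b$ includes $\{\sigma\}\cup D(\sigma)$.

Take one of these moves that is not among the first $T$. Let $q'$ be its
origin and $q$ the origin of the previous one. The stamp that gate $b$ holds
just before it was created while $\sigma\in W$, so its key is outside
$A(\sigma)$. By \eqref{eq:rec} this stamp is not in $E(a,q')=E(b,q')$. Hence
the move is forced, and there is a stamp $\tau\in U(b,q')\setminus W$.

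Now $\tau\notin U(b,q)$, and by \eqref{eq:rec} $\tau$ lies in no set
$U(a,q'')$ with $q''\in I_a$. By Claim 1 it is created in a move with origin
in $[q',q)$. These intervals are disjoint subsets of $I_a$, so at most $r$
moves follow the first $T$. \qed

\medskip
By Claim 2 and Lemma~\ref{lem:tok}$(ii)$ each gate makes at most $T$ moves
with origin at most $1-n$. Every other move of a gate is counted by one of
the numbers $x(a,b)$ and $y(a,b)$. Claims 3 and 4 give
\begin{align*}
x(a,b)+y(a,b)&\leq w+T+r &&\text{for }2\leq a<b\leq m,\\
y(a,b)&\leq T+r &&\text{for }2\leq b\leq a\leq m.
\end{align*}
The remaining numbers have the form $x(a,a)$, $y(1,b)$ or $y(a,m+1)$, and
there are fewer than $3m$ of them. Therefore
\[
\sum_{a=1}^mM_{g_a}\leq\tfrac12m^2w+3mw+m^2(T+r).
\]
By Lemma~\ref{lem:tok}$(iii)$, $M_i\leq M_{g_a}+w$ for
$g_a\leq i<g_{a+1}$. So the length of the prefix is at most
\[
\tfrac12(mw)^2+3mw^2+m^2w(T+r)+nw.
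\]
Since $mw\leq n+m$, $w=O(n^{3/4})$ and $T+r=O(\sqrt n)$, this is
$\frac12n^2+O(n^{7/4})$. \qed
\end{proof}

The leading term cannot be improved. To see this we adapt a schedule that
was used in \cite{AS19} for the game $\mathcal G$.

\begin{theorem}\label{thm:low}
Suppose that a local scheduler ensures self-stabilization in $k$ steps in a
ring game, with arbitrary payoffs and possibly infinite strategy sets. Then
$k\geq\binom n2-2$.
\end{theorem}

\begin{proof}
Take an improvement path generated by the scheduler. In its legitimate part
each move leaves the privilege where it is or passes it to the next player.
So from some point on the path consists of rounds, in each of which the
players $1,\ldots,n$ successively take a \emph{turn} of one or more moves.
Let $c_i^t$ be the strategy of player $i$ after $t\geq0$ rounds. By
locality, whenever a player $i>1$ holds $c_i^t$ and its predecessor holds
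$c_{i-1}^{t+1}$, player $i$ is privileged and can take a turn that leads to
$c_i^{t+1}$.

Start from $(c_1^{n-1},c_2^{n-2},\ldots,c_n^0)$. For $j=n,n-1,\ldots,4$ give
turns to the players $j,\ldots,n$, in this order. The superscripts are now
$(n-1,n-2,n-3,\ldots,n-3)$. Next give turns to $3,\ldots,n-1$ and then to
$2,\ldots,n-2$. After these $\binom n2-3$ turns in all, the superscripts are
$(n-1,\ldots,n-1,n-2,n-3)$. So players $n-1$ and $n$ are both privileged.
\qed
\end{proof}

\begin{corollary}
The least $k$ for which some solution with $n$ players and finite strategy
sets ensures self-stabilization in $k$ steps is $(\frac12+o(1))n^2$.
\end{corollary}

\section{A constant-state solution}

We now bound the number of strategies. A gate can then no longer log its
inputs, or even count its moves. Instead it keeps a sample of constant size,
which is drawn by binary counters spread over the players that precede it.

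Fix $m\geq11$. In this section a \bfe{key} is one of the numbers
$1,\ldots,m^4$. A \bfe{label} is a tuple $(x_1,\ldots,x_m)$ in which
$x_2,\ldots,x_m$ are keys and $x_1=(z,F)$, where $z\in\mathbb Z_{m+1}$ and
$F$ is a set of at most $m^3$ keys. The label \bfe{uses} the keys
$x_2,\ldots,x_m$ and \bfe{lists} the keys in $F$. Let $X$ be the set of
labels and $N:=12m^2|X|$. Let $T=2^\ell$ be the power of 2 with
$4n/N\leq T<8n/N$. We take $n$ so large that
$1\leq\ell<\lfloor n/m\rfloor$.

\paragraph{The game.}
A \bfe{colour} is a label followed by a bit. A strategy consists of a colour
and of some registers, described below, that do not affect the payoffs. The
\bfe{input} of a player is the colour of its predecessor, with the bit
flipped in the case of player 1. A player that is not a gate is content iff
its colour equals its input. Gate $a$ is content iff its colour equals its
input or the first coordinate in which the two differ is the $a$-th.

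\paragraph{The scheduler.}
A privileged player copies its input, except that gate $a$ keeps its
coordinate $x_a$ or renews it as described below. In either case the player
becomes content.

Number the $\ell$ players that precede a gate, followed by the gate itself,
as \bfe{stages} $0,\ldots,\ell$. For each label $x$ every stage has a
counter $d\in\{0,\ldots,2N-1\}$, and every stage $j\geq1$ also has a
register $e\in\{0,\ldots,N-1\}$. To \bfe{tick} for $x$ means to increment
this counter modulo $2N$. In a move the following is done for each $x$.
\begin{itemize}
\item Stage 0 ticks if the label of its input is $x$.
\item Stage $j\geq1$ reads the counter $d'$ that its predecessor has for
$x$. It ticks if $e\neq\lfloor d'/2\rfloor$, and then sets
$e:=\lfloor d'/2\rfloor$.
\end{itemize}
When a gate ticks for $x$ we say that it takes the \bfe{sample} $x$. Each
gate also has a \bfe{log} of $N$ labels and a \bfe{timer} in
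$\{0,\ldots,N/m-1\}$. It appends the samples of a move to the log in a fixed
order, drops as many of the oldest entries, and adds the number of samples
to the timer. If the sum is at least $N/m$, the timer is set to 0 and the
move is a \bfe{renewal}, which has the following effect.
\begin{itemize}
\item Gate 1 increments $z$, and takes for $F$ the set of keys that are used
by at least $N/m^2$ entries of its log. There are at most $m^3$ such keys.
\item Gate $a>1$ takes for $x_a$ the least key that is listed by at most
$N/m$ entries of its log. One exists, since each entry lists at most $m^3$
of the $m^4$ keys.
\end{itemize}
The scheduler is local, and the number of strategies is bounded by a
function of $m$ alone.

\begin{note}\label{not:ne2}
This game has no Nash equilibrium.
\end{note}

\begin{proof}
Suppose that all players are content. If they agree on $x_1,\ldots,x_{a-1}$,
then every player except possibly gate $a$ has the same $x_a$ as its
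predecessor, so they agree on $x_a$ too. Hence all labels coincide, and so
every colour equals the corresponding input. This is impossible, since the
bit is flipped exactly once. \qed
\end{proof}

A stage that is selected too rarely can overlook a full revolution of the
preceding counter. The next lemma shows that this does little harm.

\begin{lemma}\label{lem:sample}
Consider a gate and a bad prefix in which no player moves more than $3n$
times.
\begin{enumerate}[(i)]
\item The gate takes at most $N$ samples.
\item Let $Y\subseteq X$. If in some consecutive moves the gate takes $c$
samples from $Y$, then at most $8nc/N+2n/m^2$ of these moves have their
input label in $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a label $x$. Let $R_j$ be the total number of ticks of stage $j$ for
$x$. At any moment let $D_j$ be the initial value of its counter plus the
number of these ticks so far. Call a move of stage $j\geq1$, other than its
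first, a \emph{miss} if it is not a tick although $\lfloor D_{j-1}/2\rfloor$
has grown since the previous move of stage $j$. Let $A_j$ be the number of
misses.

The growth of $\lfloor D_{j-1}/2\rfloor$ since the previous move of stage
$j$ is at least $N$ for a miss and at least 1 for a tick. Its total growth
is at most $(R_{j-1}+1)/2$. Allowing for the first move, we get
$R_j-1+NA_j\leq(R_{j-1}+1)/2$. Multiplying by $2^j$ and summing gives
\begin{equation}\label{eq:ticks}
TR_\ell+N\sum_{j=1}^\ell2^jA_j\leq R_0+3T.
\end{equation}

$(i)$ The numbers $R_0$ for all labels add up to at most $3n$. So by
\eqref{eq:ticks} there are at most $3n/T+3|X|\leq N$ samples.

$(ii)$ By \eqref{eq:ticks}, $\sum_j2^jA_j\leq(3n+3T)/N\leq T$. Suppose that
$t_x$ of the given moves have input label $x$, and that $c_x$ of the given
moves take the sample $x$. By Lemma~\ref{lem:tok}$(i)$ all but at most
$\ell$ of the $t_x$ moves are preceded in their tokens by at least $\ell$
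moves. Mark each such move together with the $\ell$ moves just before it in
its token. All marked moves have input label $x$.

Let $V_j$ be the number of distinct values that $D_j$ has right after the
marked moves of stage $j$. Then $V_0\geq t_x-\ell$ and $V_\ell\leq c_x+1$.
In the marked moves of stage $j\geq1$ the number $\lfloor D_{j-1}/2\rfloor$
takes at least $V_{j-1}/2$ values. If it differs in two successive marked
moves, then stage $j$ has a tick or a miss after the first of them and not
later than the second. So $V_j\geq V_{j-1}/2-A_j$, and hence
$TV_\ell\geq V_0-T$. It follows that
\[
t_x\leq T(c_x+2)+\ell\leq T(c_x+3).
\]
The sum over $x\in Y$ is at most $T(c+3|X|)\leq8nc/N+2n/m^2$. \qed
\end{proof}

\begin{theorem}\label{thm:const}
For every $\varepsilon>0$ there are $q$ and $n_0$ such that for each
$n\geq n_0$ some solution with $n$ players and at most $q$ strategies per
player ensures self-stabilization in $(\frac34+\varepsilon)n^2$ steps.
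\end{theorem}

\begin{proof}
We use the above game with $m\geq11$ and $m>61/\varepsilon$. By
Notes~\ref{not:bad} and~\ref{not:ne2} it suffices to bound the length of a
bad prefix. Assume at first that no player moves in it more than $3n$ times.
Put $u:=\lfloor10n/m\rfloor+1$, so that $u\leq n$. By Lemma~\ref{lem:sample}
the log of a gate contains all its samples so far, and the following hold.
\begin{enumerate}[(a)]
\item Each gate makes at most $m$ renewals, and any $u$ consecutive moves of
it include one.
\item The set $F$ chosen in a renewal of gate 1 contains every key that was
used by the inputs of more than $10n/m^2$ of its moves so far.
\item The key chosen in a renewal of a gate $a>1$ was listed by the inputs
of fewer than $u$ of its moves so far.
\end{enumerate}
Note also that along a token only gate $a$ changes $x_a$, and that player 1
moves only when the $x_1$ of its input equals its own.

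\Part{Part 1: self-stabilization.}

\Claim{1} Player 1 makes at most $u$ moves with origin at most $1-n$.

\Pf Otherwise by (a) one of them is a renewal $\lambda$ that is followed by
a next move $\mv1{o-n}$ of player 1, where $o\leq1$. The input of that move
has the $x_1$ that player 1 held right after $\mv1o$, and this $x_1$ must be
the one chosen in $\lambda$. There are at most $m$ renewals, so player 1 did
not hold the value $z$ chosen in $\lambda$ at any earlier time. Hence
$\lambda=\mv1o$, contrary to Lemma~\ref{lem:tok}$(iv)$. \qed

\medskip
Let $k\leq n$ be the number of moves of player 1 with origin greater than
$1-n$. Then
\begin{equation}\label{eq:M}
M_i\leq k+u+i-1<3n\quad\text{for all }i.
\end{equation}
As in the proof of Theorem~\ref{thm:opt}, it follows that our assumption
holds for every bad prefix.

\Part{Part 2: counting the steps.}

If $k\leq2u+w$, then by \eqref{eq:M} the prefix has at most
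$\binom n2+n(3u+w)$ steps. So let $k>2u+w$. Divide the first $k$ moves of
player 1 into $k-2u$ \emph{early}, $u$ \emph{middle} and $u$ \emph{late}
ones, in this order. The $j$-th move of player 1 has origin at most $2-j$.
So every late move has the form $\mv1{o-n}$ with
\[
2\leq o\leq P:=n+1-k+u.
\]
We have $2\leq P\leq n+1-w\leq g_m$. Let $h$ be least with $g_h\geq P$. Then
$2\leq h\leq m$ and $g_h\leq n-k+u+w$. Call a key $v$ \emph{frequent} if
more than $10n/m^2$ early moves have an input with $x_h=v$.

\Claim{2} Gate $h$ chooses no frequent key in a renewal with origin at
most 1.

\Pf The middle moves include a renewal. So by (b) the input of each late
move $\mv1{o-n}$ lists all frequent keys. The same then holds for the input
of the move $\mv{g_h}o$ in its token. These $u$ moves of gate $h$ precede
all its moves with origin at most 1, and (c) applies. \qed

\Claim{3} Gate $h$ makes at most $5u+m^2$ moves with origin at most 1.

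\Pf Set aside the first $u$ of these moves. Set aside also the moves
$\mv{g_h}o$ for which $\mv1o$ is not early. By Claim 1 there are at most
$3u$ of the latter. Just before each remaining move $\mv{g_h}o$ the gate
holds, by (a) and Claim 2, one of at most $m$ keys, none of them frequent.
Its input has the same $x_h$ as the input of the early move $\mv1o$. So in
at most $m\cdot10n/m^2<u$ of the remaining moves the gate agrees with its
input on $x_h$.

In each of the other remaining moves the gate, being privileged, differs
from its input in some $x_a$ with $a<h$. It copied its own $x_a$ in its
previous move $\mv{g_h}{o'}$, where $o<o'\leq1$. Hence gate $a$ holds
different values of $x_a$ after $\mv{g_a}{o'}$ and after $\mv{g_a}o$, so it
makes a renewal with origin in $[o,o')$. These intervals are disjoint, and
there are at most $m^2$ renewals in total. \qed

\medskip
By Claim 3, $M_{g_h}\leq g_h-1+5u+m^2$, and so $M_i\leq i-1+5u+m^2$ for
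$i\geq g_h$. Using \eqref{eq:M} for $i<g_h$ we obtain
\[
\sum_iM_i\leq\binom n2+kg_h+n(5u+m^2)
\leq\binom n2+k(n-k)+n(6u+w+m^2).
\]
So for every $k$ the prefix has at most
$(\frac34+\frac{61}m)n^2+(m^2+7)n$ steps. For large $n$ this is less than
$(\frac34+\varepsilon)n^2-1$. \qed
\end{proof}

\section{Related work and discussion}

The closest work is \cite{AS19}, from which we took the framework and the
schedule used in Theorem~\ref{thm:low}. Altisen, Corbineau and Devismes
\cite{ACD21} gave a machine-checked proof that for $n\geq4$ Dijkstra's first
solution has the same worst case when several machines may move in one step.
We know of no earlier deterministic finite-state solution on the directed
ring with a proved bound of $cn^2$ steps for some $c<\frac32$. For a
different problem, vertex colouring of directed networks, a lower bound of
$\binom n2$ steps was obtained with a similar schedule in \cite{BDGT08}.

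On the undirected ring, where a machine reads both neighbours, Chernoy,
Shalom and Zaks \cite{CSZ10} placed the worst case of Dijkstra's three-state
solution between $\frac{11}6n^2-O(n)$ and $\frac{67}{18}n^2+O(n)$. They also
gave a three-state solution with worst case $\frac56n^2+O(n)$. For large $n$
and small $\varepsilon$ both our bounds are lower, at the price of many more
states.

The number of states needed for self-stabilization was studied by Tchuente
\cite{Tch81}. Token passing on the directed ring with constantly many states
is not new. Gouda and Haddix \cite{GH96} use three bits per machine, and
Klinkhamer \cite{Kli16} reports a five-state protocol found by automated
synthesis. These protocols are far smaller than ours, do not depend on $n$,
and have a single exceptional machine. What Theorem~\ref{thm:const} adds is
the bound on the number of steps.

Several of our ingredients have precedents. Waiting for a fresh value to
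come back is Dijkstra's idea, developed by Varghese \cite{Var00} into the
method of counter flushing. Bounded labels that name the values they are
meant to supersede appear in the labelling scheme of Alon et al.\
\cite{AAD15}. Following a privilege along the ring is standard in the
analysis of livelocks, see \cite{FE12}. Spreading a counter over many small
machines is also a known device, see for example \cite{IL94}. To our
knowledge the new idea is to turn an initial state that anticipates the
future of one gate into advance information for another gate, and to pair
off the tokens accordingly.

We conclude with three questions. Can $(\frac12+\varepsilon)n^2$ steps be
achieved with a number of strategies that depends only on $\varepsilon$? Can
the error term in Theorem~\ref{thm:opt} be lowered to $O(n)$? And what is
the optimal constant when all players but one have to be identical?

\end{document}
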